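\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{Short Proofs of the Linear Lower Bounds for Differentiable Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of first-order methods on differentiable games is limited by the linear lower bounds of Ibrahim, Azizian, Gidel and Mitliagkas. We give a short, self-contained proof of their bound for 2-player games, with its exact condition number and rate. The saddle point is chosen in advance from an eigenvector of the shift, and the only calculation left is a difference of two squares. The proof solves no recurrence and uses no spectral theory of Toeplitz operators. It treats strongly-convex-strongly-concave games, bilinear games and arbitrary initial points together. We also prove their bound for $n$-player games, by dividing two instances of the triangle inequality.
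\end{abstract}

\section{Introduction}
Many problems in machine learning ask for an equilibrium between several players, and are solved with gradient methods. To judge such a method one needs to know the best rate that the problem allows. \citet{ibrahim} give two lower bounds of this kind. The first, their Theorem~3, extends the domino argument of \citet{nesterov} to min-max problems. It gives the rate $(\kappa-1)/(\kappa+1)$ for a condition number $\kappa$ that stays finite on bilinear games. The second, their Proposition~7 and Theorem~8, extends the $p$-SCLI bound of \citet{arjevani} to any number of players.

In both original proofs, the rate appears at the end of a computation. The first solves a second-order recurrence and simplifies one of its characteristic roots. The second minimises a piecewise defined function of the step size. \emph{Can the same bounds be reached without either computation?}

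They can. In each case the relevant quantity is the ratio $(1+q)/(1-q)$, where $q$ is the rate, and this ratio can be compared with the condition number directly. Our contributions are the following.
\begin{enumerate}
\item We prove the 2-player bound by prescribing the solution and checking one identity (Theorem~\ref{thm:domino}). The proof never divides by a strong convexity constant, so it includes bilinear games. For a method started at the origin, it improves the exponent from $t+1$ to $t$.
\item We prove the $n$-player bound by an estimate in which the step size cancels (Theorem~\ref{thm:scli}). An explicit slow trajectory replaces the convergence theorems that the original proof imports.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:background} describes earlier proofs and what we take from them. Sections~\ref{sec:domino} and~\ref{sec:scli} state and discuss the two bounds. The complete proofs are in the appendices and rely on no cited result.

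\section{Preliminaries}\label{sec:prelim}
\subsection{Quadratic games}
In an $n$-player game, player $i$ minimises a loss $l_i(w)$ over its own block of the variable $w$. Stacking the gradients of the losses with respect to these blocks gives the vector field $v$. When the losses are quadratic,
\[
v(w)=Aw+b,
\]
and $A$ is called the Jacobian. We write $\sigma(A)$ for its spectrum and $w^*$ for a zero of $v$.

\subsection{Min-max problems and block spectral bounds}
For $w=(x,y)\in\ell_2\times\ell_2$, a bounded operator $M$ and $\mu_1,\mu_2\ge0$, consider
\begin{equation}\label{eq:game}
\min_x\max_y\quad x^\top My+\frac{\mu_1}{2}\norm{x}^2-\frac{\mu_2}{2}\norm{y}^2+x^\top b_1-y^\top b_2 .
\end{equation}
This is a zero-sum quadratic game with
\[
A=\begin{pmatrix}\mu_1I&M\\-M^\top&\mu_2I\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\b_2\end{pmatrix}.
\]
The objective is convex-concave, so its saddle points are the zeros of $v$. The game is \emph{bilinear} if $\mu_1=\mu_2=0$. It has \emph{block spectral bounds} $\mu_1=L_1$, $\mu_2=L_2$, $\mu_{12}$, $L_{12}$ if $\sigma(MM^\top)\subseteq[\mu_{12}^2,L_{12}^2]$, that is, if
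\begin{equation}\label{eq:block}
\mu_{12}\norm{h}\le\norm{M^\top h}\le L_{12}\norm{h}\qquad\text{for all }h\in\ell_2 .
\end{equation}
The $i$-th coordinate of $x$ is denoted $x(i)$.

\section{Background}\label{sec:background}
\subsection{Existing proofs for 2-player min-max problems}
\citet[Appendix~B]{ibrahim} take a bidiagonal $M$, fix $b$, and solve for the saddle point. They eliminate one player, solve the resulting recurrence, and discard the root that leaves $\ell_2$. They then use a theorem on the spectra of Toeplitz operators to express the remaining root through $\mu_{12}$ and $L_{12}$. The elimination divides by the strong convexity constants, so the bilinear case of their theorem needs an additional argument.

\citet{zhang} treat $\mu_{12}=0$ in finite dimension, through the dual function and an approximate geometric solution. They lose a constant factor, but also cover proximal methods. \citet{azizian} obtain the bilinear rate from the theory of asymptotic convergence factors. \citet{kovalev} recover the strongly-convex-strongly-concave and bilinear complexities, up to constants, from a more general and longer construction. \citet{shugart} use conformal maps to sharpen the rate for a class with one smoothness constant and one strong convexity constant. These works have different aims, and the original remains the closest proof we know of the exact statement considered here.

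\subsection{Lower bound techniques used in this paper}
Opposing a geometric solution to iterates of slowly growing support is the idea of \citet{nesterov}, and our coupling matrix is that of \citet{ibrahim}. Chains that run through the coordinates of both players are familiar in min-max lower bounds; see, for example, \citet{li}. Building an instance around a prescribed geometric saddle point is also a known device: \citet[Appendix~B.6]{podlipnova} do so with finite chains of varying weights. What we add is the choice~\eqref{eq:z} and its verification~\eqref{eq:key}, which give the exact rate for all parameters at once.

For stationary methods, \citet{arjevani} introduced the characteristic polynomial, its triangularisation, and the comparison of its roots with its value at $1$. \citet[Appendix~C]{ibrahim} adapt these to complex spectra. They import two theorems on consistency and rates and an extremal lemma on polynomials, and then optimise over three ranges of the step size. We keep this framework. Of the lemma we need only an inequality, which takes one line to prove, and the optimisation is unnecessary.

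\section{The Domino Bound from a Prescribed Solution}\label{sec:domino}
We use the class of methods of \citet[Definition~1]{ibrahim}, which contains gradient descent, momentum and extragradient.

\begin{definition}[Two-step linear span assumption]\label{def:span}
A sequence $(w_t)_{t\ge0}$ satisfies the two-step linear span assumption on problem~\eqref{eq:game} if, for all $t\ge1$,
\[
w_t\in w_0+\operatorname{Span}\big(\{w_j,\,Aw_j,\,A^2w_j: j<t\}\cup\{b,\,Ab\}\big).
\]
\end{definition}

\subsection{Lower bound for games with block spectral bounds $\mu_1,\mu_2,\mu_{12},L_{12}$}
\begin{thm}\label{thm:domino}
Let $\mu_1,\mu_2\ge0$ and $0\le\mu_{12}\le L_{12}$, with $L_{12}>0$ and $\mu_{12}^2+\mu_1\mu_2>0$. Put
\[
\kappa=\sqrt{\frac{L_{12}^2+\mu_1\mu_2}{\mu_{12}^2+\mu_1\mu_2}},\qquad q=1-\frac{2}{\kappa+1}.
\]
For every $w_0\in\ell_2\times\ell_2$ there is a problem~\eqref{eq:game}, with these block spectral bounds and a unique saddle point $w^*\ne w_0$, on which every sequence that starts at $w_0$ and satisfies Definition~\ref{def:span} obeys
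\begin{equation}\label{eq:main}
\norm{w_t-w^*}\ge q^{t+1}\norm{w_0-w^*}\qquad\text{for all }t\ge1 .
\end{equation}
If $w_0=0$, the exponent $t+1$ may be replaced by $t$.
\end{thm}

\begin{cor}[Iteration complexity bound]\label{cor:domino}
On this problem, $\norm{w_t-w^*}<\epsilon$ with $t\ge1$ requires
\[
t\ge\frac{\kappa-1}{2}\log\frac{\norm{w_0-w^*}}{\epsilon}-1 .
\]
\end{cor}

The proofs are in Appendices~\ref{app:domino} and~\ref{app:complexity}. These statements contain Theorem~3 and Corollary~4 of \citet{ibrahim}, including the bilinear case. Taking $\mu_{12}=0$ gives their Proposition~2. The condition $\mu_{12}^2+\mu_1\mu_2>0$ only says that $\kappa$ is defined.

A single problem serves for all methods and all $t$. It has to depend on $w_0$, since from $w_0=2w^*$ the span assumption allows $w_1=w^*$. The original proof reduces to $w_0=0$ by translating the variables, and under that convention we obtain the exponent $t$ from any start. The span in Definition~\ref{def:span} is not invariant under translation, however, so we prove~\eqref{eq:main} for the span as written.

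\subsection{Comparison with the original argument}
The operator $M$ is a combination of the identity and the left shift, so $u=(1,q,q^2,\dots)$ is an eigenvector of $M$. We set $w^*-w_0=(Mu,-\mu_1u)$, which is geometric for both players. The first block of $A(w^*-w_0)$ vanishes identically. The second block vanishes beyond its first coordinate because $(1+q)/(1-q)=\kappa$. This is all that the domino argument needs. Table~\ref{tab:compare} lists the steps that are saved.

\begin{table}[h]
\centering
\caption{The two proofs of the domino bound}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
Step&\citet{ibrahim}&Appendix~\ref{app:domino}\\
\midrule
Spectral bounds&Theorem on Toeplitz spectra&Triangle inequality\\
Saddle point&Elimination, recurrence, choice of root&Prescribed\\
Rate&Simplification of the root&A difference of squares\\
Support of iterates&Blocks of $A^2$, dependency rules for each player&$A$ is tridiagonal\\
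Bilinear games&Outside the written computation&Included\\
\bottomrule
\end{tabularx}
\end{table}

\section{The $p$-SCLI-$n$ Bound for $n$-player Games}\label{sec:scli}
\subsection{Definitions}
Fix an invertible Jacobian $A\in\mathbb{R}^{d\times d}$. The next definition collects Definitions~5 and~6 of \citet{ibrahim} for this $A$.

\begin{definition}[Consistent $p$-SCLI-$n$ methods]
A $p$-SCLI-$n$ method starts from $w^0,\dots,w^{p-1}\in\mathbb{R}^d$ and iterates
\[
w^t=\sum_{i=0}^{p-1}C_iw^{t-p+i}+Nb .
\]
The real matrices $C_0,\dots,C_{p-1},N$ are drawn afresh at each step from a law that depends only on $A$. The means $\EV C_i$ are finite and simultaneously triangularisable. The method has a scalar inversion matrix if $\EV N=\nu I$ for some $\nu\in\mathbb{R}$. It is consistent if $\EV w^t\to w^*=-A^{-1}b$ for every $b$ and every initialisation.
\end{definition}

The characteristic polynomial and the rate of the method are
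\[
\cL(\lambda)=\lambda^pI-\sum_{i=0}^{p-1}\lambda^i\,\EV C_i,\qquad \rho=\max\{|\lambda|:\det\cL(\lambda)=0\}.
\]

\subsection{Lower bound for methods with scalar inversion matrix}
\begin{thm}\label{thm:scli}
Let $\kappa_A=\max|\sigma(A)|/\min|\sigma(A)|$. Every consistent $p$-SCLI-$n$ method with scalar inversion matrix satisfies
\begin{equation}\label{eq:scli}
\rho\ge\frac{\sqrt[p]{\kappa_A}-1}{\sqrt[p]{\kappa_A}+1}.
\end{equation}
Moreover, for every $b$ there are an initialisation and a constant $C>0$ such that
\begin{equation}\label{eq:slow}
\max_{0\le i<p}\norm{\EV w^{t+i}-w^*}\ge C\rho^t\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

\begin{cor}[Iteration complexity bound]\label{cor:scli}
From this initialisation, the left side of~\eqref{eq:slow} is smaller than $\epsilon$ only if $t\ge\frac12(\sqrt[p]{\kappa_A}-1)\log(C/\epsilon)$.
\end{cor}

The proofs are in Appendices~\ref{app:scli} and~\ref{app:complexity}. As $A$ is arbitrary, these statements give Proposition~7, Theorem~8 and Corollary~9 of \citet{ibrahim}. The reason for~\eqref{eq:scli} is that every eigenvalue of $-\nu A$ is a product of $p$ numbers within distance $\rho$ of $1$. In the ratio of two such eigenvalues, $\nu$ cancels.

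\section{Conclusion}
Both linear lower bounds for differentiable games follow from elementary linear algebra, with no loss in their constants. The 2-player bound rests on the equation $\kappa=(1+q)/(1-q)$, and the $n$-player bound on the inequality $\kappa_A\le(1+\rho)^p/(1-\rho)^p$. The scope is that of the original results: the first concerns span methods in infinite dimension, and the second concerns stationary methods with scalar inversion matrix. It would be interesting to find an equally short construction when $L_1\ne\mu_1$ and $L_2\ne\mu_2$.

\appendix
\section{Proof of the domino bound}\label{app:domino}
\subsection{Proof of Theorem~\ref{thm:domino}}
Write $\mu=\mu_{12}$ and $L=L_{12}$. Choose an orthonormal basis for each player so that both blocks of $w_0$ vanish beyond their first coordinate. If $w_0=0$, keep the standard bases.

\paragraph{The matrix.} Let $S$ be the left shift, $(Sh)(i)=h(i+1)$, so that $\norm{S}=1$ and $SS^\top=I$. Set
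\[
M=\frac{L+\mu}{2}\,I-\frac{L-\mu}{2}\,S .
\]
The triangle inequality gives~\eqref{eq:block}, and the same bounds for $\norm{Mh}$. Hence $A$ is injective: $A(x,y)=0$ implies $(MM^\top+\mu_1\mu_2I)x=0$ and $(M^\top M+\mu_1\mu_2I)y=0$, and both operators are at least $(\mu^2+\mu_1\mu_2)I$.

\paragraph{The solution.} Let $u=(1,q,q^2,\dots)\in\ell_2$, $r=\mu(1+q)/2$ and $s=L(1-q)/2>0$. From $Su=qu$ and $SS^\top=I$ we get $Mu=(r+s)u$ and $SM^\top u=(r-s)u$. Define
\begin{equation}\label{eq:z}
z=(Mu,\,-\mu_1u)\ne0,\qquad w^*=w_0+z,\qquad b=-Aw^* .
\end{equation}
Then $w^*$ is the unique saddle point. Also $Az=(0,-g)$ with $g=M^\top Mu+\mu_1\mu_2u$, and
\begin{equation}\label{eq:key}
Sg=(r^2-s^2+\mu_1\mu_2q)\,u=\tfrac14\Big[(\mu^2+\mu_1\mu_2)(1+q)^2-(L^2+\mu_1\mu_2)(1-q)^2\Big]u=0,
\end{equation}
because $(1+q)/(1-q)=\kappa$. Thus $Az$ is supported on the single coordinate $y(1)$.

\paragraph{The iterates.} List the coordinates as $y(1),x(1),y(2),x(2),\dots$, and let $V_k$ be the space of vectors supported on the first $k$ of them. Since $M$ couples $x(i)$ only to $y(i)$ and $y(i+1)$, the matrix $A$ is tridiagonal in this order, so $AV_k\subseteq V_{k+1}$. We have $w_0\in V_2$ and $b=-Aw_0-Az\in V_3$. By induction, Definition~\ref{def:span} gives $w_t\in V_{2t+2}$.

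Now apply $S^{t+1}$ to both blocks of $w^*-w_t=z-(w_t-w_0)$. This sends $w_t-w_0$ to zero. It multiplies $z$ by $q^{t+1}$, since both blocks of $z$ are multiples of $u$. As $\norm{S}=1$,
\[
\norm{w^*-w_t}\ge q^{t+1}\norm{z}=q^{t+1}\norm{w^*-w_0}.
\]
If $w_0=0$, then $b\in V_1$ and $w_t\in V_{2t}$, so $S^t$ can be used in place of $S^{t+1}$. \qed

\subsection{On the scope of the construction}
The following remarks are not needed for the proof. They confirm that the other features of the original construction are retained.

\paragraph{The spectral bounds are attained.} For $|\theta|<1$, the vector $h=(1,\theta,\theta^2,\dots)$ satisfies $\norm{S^\top h}=\norm{h}$ and $h^\top S^\top h=\theta\norm{h}^2$. Therefore
\[
\norm{M^\top h}^2=\Big(\frac{1+\theta}{2}\,\mu^2+\frac{1-\theta}{2}\,L^2\Big)\norm{h}^2 .
\]
Letting $\theta\to\pm1$ shows that $\mu^2$ and $L^2$ are the endpoints of $\sigma(MM^\top)$.

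\paragraph{The family of problems is the same.} For $w_0=0$, the matrix $M$ is bidiagonal Toeplitz in the standard basis, $b_1=0$, and $b_2=g$ is a multiple of the first basis vector. It is therefore enough to impose the span assumption on such problems, as \citet{ibrahim} do.

\paragraph{Diagonal coefficients and alternating updates.} Diagonal matrices preserve each $V_k$, so they may serve as coefficients in the span. For alternating updates from $w_0=0$, suppose that all points so far lie in $V_k$. If $k$ is odd, an update of $x$ stays in $V_{k+1}$, because position $k+2$ belongs to $y$. The same holds for an update of $y$ when $k$ is even. Starting from $k=1$ or $k=0$, according to who moves first, we get $w_t\in V_{2t+1}$, and~\eqref{eq:main} follows as before.

\section{Proof of the $p$-SCLI-$n$ bound}\label{app:scli}
\subsection{Proof of the rate bound~\eqref{eq:scli}}
By independence, the means satisfy
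\begin{equation}\label{eq:mean}
\EV w^t=\sum_{i=0}^{p-1}(\EV C_i)\,\EV w^{t-p+i}+\nu b .
\end{equation}
Letting $t\to\infty$ gives $\cL(1)w^*=\nu b=-\nu Aw^*$.\footnote{The same identity holds if consistency is understood as convergence in probability. With the coefficients drawn at step $t$, the vector $w^*-\sum_iC_iw^*-Nb$ then tends to zero in probability. Its law does not depend on $t$, so it vanishes almost surely, and we take its mean.} Since $w^*$ ranges over $\mathbb{R}^d$ as $b$ does, $\cL(1)=-\nu A$.

We may assume $\rho<1$, as otherwise~\eqref{eq:scli} is immediate. In a basis that triangularises all the $\EV C_i$, the matrix $\cL(\lambda)$ is triangular. Each diagonal entry is a monic polynomial of degree $p$ that divides $\det\cL(\lambda)$, so it equals $\prod_{k=1}^p(\lambda-\zeta_k)$ with all $|\zeta_k|\le\rho$. At $\lambda=1$ these entries are the eigenvalues of $-\nu A$. Hence
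\[
0<(1-\rho)^p\le|\nu|\,|\alpha|\le(1+\rho)^p\qquad\text{for every }\alpha\in\sigma(A).
\]
Dividing the upper bound for the largest $|\alpha|$ by the lower bound for the smallest gives $\sqrt[p]{\kappa_A}\le(1+\rho)/(1-\rho)$, which is~\eqref{eq:scli}. \qed

\subsection{A trajectory satisfying~\eqref{eq:slow}}
Choose $\zeta\in\mathbb{C}$ and $h\ne0$ with $|\zeta|=\rho$ and $\cL(\zeta)h=0$, taking $h$ real if $\zeta$ is real. Put $e^t=\operatorname{Re}(\zeta^th)$. The matrices $\EV C_i$ are real, so $w^*+e^t$ solves~\eqref{eq:mean}. The initialisation $w^i=w^*+e^i$ for $i<p$ therefore gives $\EV w^t-w^*=e^t$ for all $t$.

If $\zeta$ is real, then $\norm{e^t}=\rho^t\norm{h}$. Otherwise, the identity $e^{t+1}-\bar\zeta e^t=\mathrm{i}\,(\operatorname{Im}\zeta)\,\zeta^th$ gives
\[
\norm{e^{t+1}}+\rho\norm{e^t}\ge|\operatorname{Im}\zeta|\,\norm{h}\,\rho^t .
\]
This proves~\eqref{eq:slow} for $p\ge2$. For $p=1$, combine it with $\norm{e^{t+1}}\le\norm{\EV C_0}\norm{e^t}$. \qed

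\section{Proofs of the iteration complexity bounds}\label{app:complexity}
Let $k>1$, $R>0$ and $\tau\ge0$, and suppose that $R\big(\frac{k-1}{k+1}\big)^\tau<\epsilon$. Then
\[
\log\frac{R}{\epsilon}<\tau\log\Big(1+\frac{2}{k-1}\Big)\le\frac{2\tau}{k-1}.
\]
Corollary~\ref{cor:domino} follows from~\eqref{eq:main} with $(k,R,\tau)=(\kappa,\norm{w_0-w^*},t+1)$. Corollary~\ref{cor:scli} follows from~\eqref{eq:scli} and~\eqref{eq:slow} with $(k,R,\tau)=(\sqrt[p]{\kappa_A},C,t)$. Both are immediate when $k=1$. \qed

\end{document}
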